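\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Tight Stability Bounds for Monotone Cooperative Games\\ with Bounded Substitution Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shapley proved that a convex game has a non-empty core and that its Shapley value lies in the core. We determine what remains of both statements when convexity fails locally. Call two players {\em substitutes} if one can lower the marginal contribution of the other, and consider monotone games in which every player has at most $q$ substitutes; the case $q=0$ is convexity. We prove that the Shapley value pays every coalition at least a $1/\binom{2q}{q}$ fraction of its value, regardless of the number $n$ of players. We give an algorithm that achieves the fraction $1/((1+\varepsilon)(q+1))$ with $O(n^2/\varepsilon)$ value queries, without knowing $q$ or which players are substitutes. For superadditive games, we show that some payoff vector achieves the fraction $1/(1+q/2)$. The constants $\binom{2q}{q}$, $q+1$ and $1+q/2$ are best possible for every $q$. Finally, for monotone subadditive cost games of supermodular degree at most $p$, we show that the worst-case factor by which the core must be relaxed is $(1+o(1))\ln p$.
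\end{abstract}

\section{Introduction}

A cooperative game $(N,v)$ assigns a value $v(S)$ to each coalition $S$ of a set $N$ of $n$ players, and asks how $v(N)$ should be shared. The two standard answers are the core, which gives every coalition at least its value, and the Shapley value, which gives every player her average marginal contribution. In general the core may be empty, and the Shapley value may be very unstable. Convex games are the classic exception. \citet{Shapley71} showed that in these games every ordering of the players yields a vector of marginal contributions that lies in the core. Hence a stable outcome is easy to compute, and the Shapley value is itself stable.

Convexity is a demanding assumption: no player may ever reduce the contribution of another. It typically fails as soon as two players supply the same input. \citet{IIE18} pointed out that the algorithm for convex games comes with no guarantee once convexity is violated, however rarely. They argued for guarantees that depend on the complexity of the instance, and measured this complexity by the dependency degree $d$ and the supermodular degree $p$ of \citet{FI13}. Their positive results for the core and the least core concern simple games and games with $d\le 2$. For general games they showed that the separation problem for the least core is NP-hard even when $d=7$ and $p=1$.

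Neither $d$ nor $p$ measures the distance from convexity, since a convex game can have $d=p=n-1$. In this work we count only the dependencies that violate convexity. The {\em substitution degree} $q$ is the largest number of players who can lower the marginal contribution of any one player. Complementarities are left unrestricted. We have $q\le d$, and $q=0$ exactly for convex games. We ask how stable a game with small $q$ must be, and measure stability by the {\em $\alpha$-core}, in which each coalition receives at least a $1/\alpha$ fraction of its value.

\smallskip
\noindent{\bf Our contribution.\ }
We extend Shapley's theorem to monotone games of any substitution degree, with optimal constants that do not depend on $n$ (Table~\ref{table}).

Our starting point is that the $(q+1)$-core is non-empty, and that a point in it is easy to find if we know which players are substitutes. However, obtaining this information takes exponentially many queries even when $q\le 1$. We show that it is not needed. It suffices to line the players up from poorest to richest, pay them their marginal contributions, and repeat. After $O(n^2/\varepsilon)$ value queries this gives a point in the $(1+\varepsilon)(q+1)$-core. No algorithm with polynomially many queries can guarantee a factor $o(q/\log q)$, even on games whose core is non-empty.

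For superadditive games we prove that the worst-case factor is exactly $1+q/2$. The lower bound may be unexpected. In terms of the number of players, superadditivity improves the worst-case factor from $n$ to $\sqrt n$ \citep{Bachrach18}, which suggests an answer of order $\sqrt q$. In fact superadditivity saves less than a factor of two.

We then show that the Shapley value lies in the $\binom{2q}{q}$-core, and that this constant is attained for every $q$. The least core and the nucleolus admit no such bound: with five players they can already pay nothing to a coalition of positive value.

Finally, we turn to cost games, where the supermodular degree $p$ is the relevant parameter. For monotone subadditive costs, we show that the known factor of about $\ln n$ can be replaced by $(1+o(1))\ln p$. This is an existence result, and it is asymptotically tight.

\begin{table}[t]
\centering
\small
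\begin{tabular}{llll}
\toprule
Setting & Upper bound on $\alpha$ & Lower bound & Theorem\\
\midrule
Best payoff vector & $q+1$ & $q+1$ & \ref{thm:degeneracy}\\
Polynomial time, graph unknown & $(1+\varepsilon)(q+1)$ & $q+1$ & \ref{thm:degeneracy}, \ref{thm:algorithm}\\
\quad if the core is non-empty & $(1+\varepsilon)(q+1)$ & $\Omega(q/\log q)$ & \ref{thm:algorithm}, \ref{thm:queries}\\
Superadditive games & $1+q/2$ & $1+q/2-\varepsilon$ & \ref{thm:superupper}, \ref{thm:superlower}\\
Shapley value & $\binom{2q}{q}$ & $\binom{2q}{q}$ & \ref{thm:shapley}\\
Subadditive cost games & $(1+o(1))\ln p$ & $(1-o(1))\ln p$ & \ref{thm:cost}\\
\bottomrule
\end{tabular}
\caption{Worst-case factors for monotone games of substitution degree at most $q$ and, in the last row, monotone cost games of supermodular degree at most $p$.}
\label{table}
\end{table}

\smallskip
\noindent{\bf Related work.\ }
The least $\alpha$ for which the $\alpha$-core is non-empty is known as the relative cost of stability; see \citet{Bachrach18}. The closest structural bounds are those of \citet{Meir13} and \citet{BLV15}, who consider games in which only connected coalitions of a graph can form. For superadditive games of this kind they bound $\alpha$ in terms of treewidth and of the thicket number, respectively. Their graph restricts cooperation, whereas ours restricts only substitution. Moreover, our bounds remain constant on bounded-degree graphs of arbitrarily large treewidth.

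Several relaxations of convexity preserve exact stability. Permutationally convex games have a non-empty core \citep{GH82}, and the Shapley value of an average convex game lies in the core \citep{Sprumont90,IU93}. Recently, \citet{Bando26a,Bando26b} proved that $2/3$-convex games have a non-empty core, and characterized when $3$-distant convex games do. In our setting the core may be empty already for $q=1$. \citet{Harris26} give additive guarantees for games that are numerically close to a convex game. We place no bound on the size of the violations.

The supermodular degree and its relatives have mostly been used for maximization problems and auctions \citep{FI13,MPH,CTZ19}. \citet{MPH} proved that a monotone function of supermodular degree $p$ has a positive lower envelope of rank $p+1$. The last inequality of our Lemma~\ref{lem:basic} is essentially the dual form of this fact, so Theorem~\ref{thm:degeneracy} should be viewed as an application of their idea. Our algorithm resembles iterative peeling for densest subgraphs \citep{Boob20,CQT22}, which also chooses each ordering from the totals accumulated so far. There, elements with small totals are added last, whereas we add them first. The logarithmic bound in $n$ for subadditive functions is due to \citet{Dobzinski07} and \citet{BR11}. Our result on cost games combines Theorem~\ref{thm:degeneracy} with standard randomized rounding for set cover.

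\section{Preliminaries}

A {\em game} is a pair $(N,v)$ with $|N|=n$, $v:2^N\to\mathbb R$ and $v(\emptyset)=0$. We write $[s]=\{1,\dots,s\}$, $R+i=R\cup\{i\}$ and $x(S)=\sum_{i\in S}x_i$. The {\em marginal contribution} of a coalition $T$ to a coalition $R$ is $v(T|R)=v(R\cup T)-v(R)$, and we abbreviate $v(\{i\}|R)$ to $v(i|R)$.

A game is {\em monotone} if all marginal contributions are non-negative. {\em All games in this paper are monotone.} A game is {\em superadditive} if $v(S\cup T)\ge v(S)+v(T)$ for all disjoint $S,T$. It is {\em convex} if $v(i|R)\le v(i|R')$ whenever $R\subseteq R'\subseteq N\setminus\{i\}$.

A {\em payoff vector} is a vector $x\ge0$ with $x(N)=v(N)$. For $\alpha\ge1$, the {\em $\alpha$-core} is the set of payoff vectors $x$ such that
\[
\alpha\, x(S)\ge v(S)\qquad\text{for all } S\subseteq N.
\]
The $1$-core is the {\em core}. We say that a vector $z\ge 0$ {\em covers} $v$ if $z(S)\ge v(S)$ for all $S$. By rescaling, the $\alpha$-core is non-empty if and only if $v$ is covered by some $z$ with $z(N)\le\alpha v(N)$.

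Given an ordering of $N$, let $P_i$ be the set of players who precede $i$. The {\em marginal vector} $m$ of the ordering is given by $m_i=v(i|P_i)$. It is a payoff vector, and $m(A)=v(A)$ for every initial segment $A$ of the ordering. The {\em Shapley value} $\phi$ is the expected marginal vector of a uniformly random ordering:
\[
\phi_i=\sum_{R\subseteq N\setminus\{i\}}\rho(R)\,v(i|R),
\qquad \rho(R)=\frac{|R|!\,(n-|R|-1)!}{n!}.
\]

\noindent{\bf Computational setting.\ }
Algorithms access $v$ through value queries, and arithmetic operations have unit cost. An algorithm receives a graph of dependencies only where we say so.

\section{Substitution Graphs of Cooperative Games}

We say that distinct players $i$ and $j$ are {\em substitutes} if
\[
v(i|R+j)<v(i|R)\qquad\text{for some } R\subseteq N\setminus\{i,j\}.
\]
This relation is symmetric, because $v(i|R+j)-v(i|R)=v(j|R+i)-v(j|R)$. The {\em substitution graph} $G^-_v$ has vertex set $N$, and its edges are the pairs of substitutes. We write $D^-(i)$ for the set of substitutes of $i$. The {\em substitution degree} of $v$ is $\max_i|D^-(i)|$.

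Replacing ``$<$'' by ``$>$'' gives the supermodular dependency graph $G^+_v$ and the supermodular degree. Replacing it by ``$\ne$'' gives the dependency degree. Thus all our upper bounds in terms of $q$ apply to games of dependency degree at most $q$.

Adding players one at a time shows that for $R\subseteq R'\subseteq N\setminus\{i\}$,
\begin{equation}\label{eq:increase}
v(i|R')\ge v(i|R)\qquad\text{if } (R'\setminus R)\cap D^-(i)=\emptyset.
\end{equation}
In particular, a game is convex if and only if its substitution degree is $0$.

\begin{example}
Suppose that each player has a set of skills, and that the value of a coalition is a monotone supermodular function of the set of skills it possesses. Then two players can be substitutes only if they share a skill. For instance, let there be $n/k$ skills, each held by its own group of $k$ players, and let a coalition have value $1$ if it has all skills and $0$ otherwise. The substitution degree is $k-1$, whereas the supermodular degree is $n-k$ and the dependency degree is $n-1$.
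\end{example}

The following lemma describes how a marginal vector can underpay a coalition $S$. For $j\notin S$ and $R\subseteq N\setminus\{j\}$, let
\[
T_j=S\cap D^-(j),\qquad \loss_j(R)=v(j|R)-v(j|R\cup S).
\]

\begin{lemma}\label{lem:basic}
Consider a monotone game, an ordering with marginal vector $m$, and a coalition $S$. Then
\begin{gather}
v(S)=m(S)+\sum_{j\notin S}\loss_j(P_j),\label{eq:identity}\\
\loss_j(R)\le\min\{v(j|R),\,v(T_j|R)\}\quad\text{for all } j\notin S,\ R\subseteq N\setminus\{j\},\label{eq:loss}\\
v(S)\le\sum_{i\in S}\bigl(m_i+m(D^-(i)\cap P_i)\bigr).\label{eq:cover}
\end{gather}
\end{lemma}

\begin{proof}
Let $R$ grow from $\emptyset$ to $N$ along the ordering. The quantity $v(S|R)$ goes from $v(S)$ to $0$. It decreases by $v(i|R)$ when a player $i\in S$ is added, and by $\loss_j(R)$ when a player $j\notin S$ is added. This proves~\eqref{eq:identity}.

Monotonicity gives $\loss_j(R)\le v(j|R)$. By~\eqref{eq:increase} and monotonicity,
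\[
\loss_j(R)\le v(j|R)-v(j|R\cup T_j)=v(T_j|R)-v(T_j|R+j)\le v(T_j|R).
\]
This proves~\eqref{eq:loss}.

By~\eqref{eq:loss}, the term $\loss_j(P_j)$ is at most $m_j$, and it is at most $0$ if $T_j\subseteq P_j$. If $T_j\not\subseteq P_j$, then $j\in D^-(i)\cap P_i$ for some $i\in S$. Hence~\eqref{eq:cover} follows from~\eqref{eq:identity}.
\end{proof}

By~\eqref{eq:cover}, every ordering yields a vector $z$ that covers $v$, namely $z_i=m_i+m(D^-(i)\cap P_i)$. If $\lambda_j$ denotes the number of substitutes of $j$ who come after $j$, then
\begin{equation}\label{eq:total}
z(N)=\sum_{j\in N}(1+\lambda_j)\,m_j.
\end{equation}
The {\em degeneracy} of a graph is the least $\delta$ such that, in some ordering, every vertex has at most $\delta$ later neighbors. Such an ordering is found by repeatedly removing a vertex of minimum degree. The degeneracy is at most the maximum degree, and it is at most $5$ for planar graphs.

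\begin{theorem}\label{thm:degeneracy}
Let $(N,v)$ be a monotone game whose substitution graph has degeneracy at most $q$. Then the $(q+1)$-core is non-empty and, given $G^-_v$, a point in it can be computed with $n$ queries. The factor $q+1$ is best possible, even for games of substitution degree at most $q$.
\end{theorem}

\begin{proof}
Apply~\eqref{eq:total} to an ordering with $\lambda_j\le q$ for all $j$. For tightness, take $q+1$ players and let every non-empty coalition have value $1$. Some player receives at most $1/(q+1)$.
\end{proof}

\section{Stability without the Substitution Graph}

Theorem~\ref{thm:degeneracy} takes the substitution graph as input, and this graph cannot be constructed efficiently from queries.

\begin{example}
Let $v(S)=|S|^2-2$ if $S$ contains players $1$ and $2$, and $v(S)=|S|^2$ otherwise. All marginal contributions of players are at least $1$. The difference $v(i|R+j)-v(i|R)$ equals $0$ for the pair $\{1,2\}$ and $2$ for every other pair, so $G^-_v$ has no edges. Now add $1$ to the value of a single coalition that contains exactly one of the players $1$ and $2$. The game stays monotone, and $G^-_v$ acquires the single edge $\{1,2\}$. Thus a deterministic algorithm needs $2^{n-1}$ queries to construct $G^-_v$, even if the substitution degree is known to be at most $1$.
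\end{example}

Inequality~\eqref{eq:cover} suggests a way around this obstacle. A coalition is underpaid only when some player collects her marginal contribution ahead of one of her substitutes. If a player may go ahead only while she is the poorer of the two, then what she collects in this way is bounded by her substitute's wealth, up to one final payment. Sorting by wealth enforces this rule for all pairs at once.

\medskip
\noindent{\bf Algorithm} {\sc PoorestFirst}$(\varepsilon)$.
\begin{enumerate}
\item Set $K=\lceil n/\varepsilon\rceil$ and $x^0=0$.
\item For $t=1,\dots,K$: order the players by non-decreasing $x^{t-1}_i$, breaking ties arbitrarily; compute the marginal vector $m^t$ of this ordering; set $x^t=x^{t-1}+m^t$.
\item Output $y$, where $y_i=(x^K_i+v(N))/(K+n)$.
\end{enumerate}

\begin{theorem}\label{thm:algorithm}
For every monotone game and every $\varepsilon\in(0,1]$, {\sc PoorestFirst} makes at most $n\lceil n/\varepsilon\rceil$ queries and returns a payoff vector $y$ such that
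\[
v(S)\le(1+\varepsilon)\sum_{i\in S}\bigl(1+|D^-(i)|\bigr)\,y_i\qquad\text{for all } S\subseteq N.
\]
In particular, if the substitution degree is at most $q$, then $y$ is in the $(1+\varepsilon)(q+1)$-core.
\end{theorem}

\begin{proof}
Each round uses $n$ queries. Since $x^K(N)=Kv(N)$, the output is a payoff vector.

For distinct players $i,j$, let $I_{ji}$ be the set of rounds in which $j$ precedes $i$. We claim that
\[
\sum_{t\in I_{ji}}m^t_j\le x^K_i+v(N)=(K+n)\,y_i.
\]
This is clear if $I_{ji}$ is empty. Otherwise, let $s$ be the last round in $I_{ji}$. All marginal contributions lie in $[0,v(N)]$, so the sum is at most $x^s_j\le x^{s-1}_j+v(N)$. Since $j$ precedes $i$ in round $s$, we have $x^{s-1}_j\le x^{s-1}_i\le x^K_i$. This proves the claim.

Summing~\eqref{eq:cover} over all rounds now gives
\[
Kv(S)\le\sum_{i\in S}\Bigl(x^K_i+\sum_{j\in D^-(i)}\sum_{t\in I_{ji}}m^t_j\Bigr)
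\le(K+n)\sum_{i\in S}\bigl(1+|D^-(i)|\bigr)\,y_i .
\]
Finally, $(K+n)/K\le1+\varepsilon$.
\end{proof}

The guarantee for a coalition depends only on the degrees of its own members. By Theorem~\ref{thm:degeneracy}, it is optimal in the worst case up to the factor $1+\varepsilon$. One might hope to do much better on games that have a stable outcome, but a standard hidden-set argument rules this out.

\begin{theorem}\label{thm:queries}
Let $h\ge 1$ be an integer and let $1\le\alpha<n/(12h)$. For every randomized algorithm that makes at most $2^h/4$ queries, there is a monotone $n$-player game with a non-empty core on which the algorithm fails to return a point in the $\alpha$-core with probability at least $1/2$.
\end{theorem}

\begin{proof}
Let $v_0(S)$ equal $0$ if $|S|<n/2$, $1$ if $n/2\le|S|<n$, and $3$ if $S=N$. For a set $H$ of $h$ players, obtain $v_H$ from $v_0$ by raising to $1$ the value of each superset of $H$ of size less than $n/2$. This game is monotone. Paying $2/n$ to every player and a further $1/h$ to each member of $H$ gives a point in its core.

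Fix the random choices of the algorithm, and let $x$ be its output on $v_0$; we may assume that $x$ is a payoff vector. Choose $H$ uniformly at random. A set of size less than $n/2$ contains $H$ with probability at most $2^{-h}$. Hence, with probability at least $3/4$, the algorithm also outputs $x$ on $v_H$. Since $\E[x(H)]=3h/n$, Markov's inequality gives $x(H)\le12h/n$ with probability at least $3/4$. If both events occur, then $\alpha x(H)<1=v_H(H)$ and the algorithm fails. Averaging over the algorithm's random choices yields a fixed $H$ with the required property.
\end{proof}

Every game with $n=q+1$ players has substitution degree at most $q$. Taking $h=\Theta(\log n)$, we see that no algorithm with polynomially many queries guarantees a factor $o(q/\log q)$ on games with a non-empty core.

\section{Stability of Superadditive Games}

The tight example in Theorem~\ref{thm:degeneracy} is unstable for a trivial reason: the players are better off apart. We now determine the exact factor for superadditive games. The upper bound combines a suitable ordering with its reverse.

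\begin{theorem}\label{thm:superupper}
Every monotone superadditive game of substitution degree at most $q$ has a non-empty $(1+q/2)$-core. Given $G^-_v$, a point in it can be computed with $2n$ queries.
\end{theorem}

\begin{proof}
Order the players by repeatedly removing a vertex of {\em maximum} degree from $G^-_v$. Then $\lambda_j$ is the maximum degree of the graph that remains just before $j$ is removed, so it is non-increasing along the ordering. Hence, for each $r\in[q]$, the set $A_r=\{j:\lambda_j\ge r\}$ is an initial segment. Player $j$ belongs to exactly $\lambda_j$ of these sets. By~\eqref{eq:total}, $v$ is covered by a vector $z$ with
\[
z(N)=v(N)+\sum_{r=1}^q v(A_r).
\]
In the reverse ordering, the sets $N\setminus A_r$ are initial segments. Player $j$ belongs to exactly $q-\lambda_j$ of them and has at most $q-\lambda_j$ later substitutes. So $v$ is also covered by a vector $z'$ with
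\[
z'(N)\le v(N)+\sum_{r=1}^q v(N\setminus A_r).
\]
By superadditivity, $z(N)+z'(N)\le(q+2)\,v(N)$. Thus $(z+z')/2$ covers $v$ and has total at most $(1+q/2)\,v(N)$.
\end{proof}

If individual rationality is required, one can apply the theorem to the game $v(S)-\sum_{i\in S}v(\{i\})$, which is monotone and superadditive and has the same substitution graph. Adding back the values $v(\{i\})$ preserves the guarantee.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:superlower}
For every $q\ge1$ and every $\alpha\in[1,1+q/2)$, there is a monotone superadditive game of substitution degree at most $q$ whose $\alpha$-core is empty.
\end{theorem}

The players of our game form blocks of size $q+1$, and substitutes always lie in the same block. There will be valuable coalitions that use about one player per block on average, which makes the game hard to stabilize. To obtain superadditivity, we include so many blocks that any two sufficiently valuable coalitions must collide in one of them.

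\smallskip
\noindent{\bf Players.\ }
Let $k=q+1$ and $\eta\in(0,1/2)$, and let $M\ge 1/\eta$ be a large integer. We refer to elements of $[M]$ as {\em points}. A {\em labeling} is a map $b:[M]\to[k]\cup\{*\}$ such that
\begin{equation}\label{eq:labeling}
|b^{-1}(\{t,*\})|\le(1/k+\eta)M\qquad\text{for every } t\in[k].
\end{equation}
Let $B$ be the set of all labelings. It is non-empty, since the points can be split into $k$ classes of size at most $\lceil M/k\rceil$. The set of players is $N=B\times[k]$, and {\em block} $b$ consists of the players $(b,t)$, $t\in[k]$. For a coalition $S$, let $S_b=\{t:(b,t)\in S\}$.

\smallskip
\noindent{\bf Values.\ }
A {\em weighting} is a vector $\omega\in\{0,1,2\}^M$. Under $\omega$, the {\em weight} of player $(b,t)$ is $\max\{\omega_a:b(a)=t\}$, or $0$ if no point has label $t$. The {\em score} of $S$ in block $b$ is $2$ if $S_b=[k]$. Otherwise, it is the total weight of the members of $S$ in this block, capped at $2$. Let $Z(S,\omega)$ be the minimum score of $S$ over all blocks.

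For $t\in[k]$, set
\[
w_t=\begin{cases}0&\text{if } t<k/2,\\ 1&\text{if } t=k/2,\\ 2&\text{if } t>k/2.\end{cases}
\]
For both parities of $k$ we have $w_1+\dots+w_k=k+1$. A {\em random weighting} has independent coordinates, each equal to $w_t$ for a uniformly random $t\in[k]$. For $\ell=1,2$, let $g_\ell(S)=\Pr_\omega[Z(S,\omega)\ge\ell]$, and define
\[
v(S)=\max\{g_1(S)-\eta,\,0\}+\max\{g_2(S)-\eta,\,0\}.
\]
Scores are monotone in $S$, so $v$ is monotone. Also, $v(\emptyset)=0$ and $v(N)\le2$.

\begin{lemma}\label{lem:degree}
Players in different blocks are not substitutes. Hence $v$ has substitution degree at most $q$.
\end{lemma}

\begin{proof}
Let $i$ and $j$ lie in different blocks, and let $R\subseteq N\setminus\{i,j\}$. For fixed $\omega$ and $\ell$, the indicator $f(S)$ of the event $Z(S,\omega)\ge\ell$ is a product over the blocks $b$ of monotone $\{0,1\}$-valued functions of $S_b$. The quantity $f(R+i+j)-f(R+i)-f(R+j)+f(R)$ is the product of the increments of two of these factors and the values of all the others. It is therefore non-negative. Taking expectations, we obtain for $g=g_\ell$ that
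\[
g(R+i+j)-g(R+j)\ge g(R+i)-g(R)\ge0,\qquad g(R+j)\ge g(R).
\]
The function $\theta(x)=\max\{x-\eta,0\}$ is convex and non-decreasing. Its increment over an interval does not decrease when the interval is shifted to the right or lengthened. So $\theta\circ g$ also satisfies the first inequality, and summing over $\ell$ gives $v(i|R+j)\ge v(i|R)$.
\end{proof}

The next lemma is the main step. It uses the blowing-up phenomenon \citep{AGK76}, in the form given by the following inequality of \citet{McDiarmid89}. If $F$ is a function of $M$ independent random variables, and changing one variable changes $F$ by at most $1$, then $\Pr[|F-\E F|\ge\tau]\le2e^{-2\tau^2/M}$ for all $\tau>0$.

\begin{lemma}\label{lem:intersect}
Let $M$ be sufficiently large in terms of $k$ and $\eta$. If $g_2(S)>\eta$ and $g_1(T)>\eta$, then $S\cap T\ne\emptyset$.
\end{lemma}

\begin{proof}
Put $\tau=M^{2/3}$ and $\beta=2e^{-2\tau^2/M}$. Take $M$ so large that
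\[
\beta<\eta,\qquad (2\cdot k!+k)\,\beta<1,\qquad (4\cdot k!+1)\,\tau\le\eta M.
\]
Let $\Omega_S=\{\omega:Z(S,\omega)\ge2\}$ and $\Omega_T=\{\omega:Z(T,\omega)\ge1\}$. Let $F$ be the Hamming distance from a random weighting to one of these two sets. Since $\Pr[F=0]>\eta>\beta$, McDiarmid's inequality forces $\E F<\tau$. Applying it again gives $\Pr[F\ge2\tau]\le\beta$.

Choose a map $b_0:[M]\to[k]$ uniformly at random. For each permutation $\sigma$ of $[k]$, define a weighting $\omega^\sigma$ by $\omega^\sigma_a=w_{\sigma(b_0(a))}$. Each $\omega^\sigma$ is distributed as a random weighting. Moreover, each class $b_0^{-1}(t)$ has more than $M/k+\tau$ points with probability at most $\beta$. By the union bound, we can fix $b_0$ such that
\begin{itemize}
\item every class has at most $M/k+\tau$ points, and
\item for every $\sigma$, there are weightings $\omega^{\sigma,S}\in\Omega_S$ and $\omega^{\sigma,T}\in\Omega_T$ within distance $2\tau$ of $\omega^\sigma$.
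\end{itemize}
Let $E$ be the set of points at which some $\omega^{\sigma,S}$ or $\omega^{\sigma,T}$ differs from the corresponding $\omega^\sigma$. Then $|E|\le4\cdot k!\cdot\tau$. Define $b(a)=*$ for $a\in E$, and $b(a)=b_0(a)$ otherwise. By the choice of $M$, this map satisfies~\eqref{eq:labeling}, so $b$ is one of the blocks.

We claim that $|S_b|>k/2$. This is clear if $S_b=[k]$. Otherwise, choose $\sigma$ that maps $S_b$ onto $\{1,\dots,|S_b|\}$. The weighting $\omega^{\sigma,S}$ agrees with $\omega^\sigma$ outside $E$, so it gives player $(b,t)$ weight at most $w_{\sigma(t)}$. Under this weighting $S$ has score $2$ in every block. Therefore
\[
2\le w_1+\dots+w_{|S_b|},
\]
which forces $|S_b|>k/2$. In the same way, either $T_b=[k]$ or $1\le w_1+\dots+w_{|T_b|}$, and hence $|T_b|\ge k/2$. It follows that $S_b$ and $T_b$ intersect.
\end{proof}

We can now complete the proof of the lower bound.

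\begin{proof}[Proof of Theorem~\ref{thm:superlower}]
Take $M$ as in Lemma~\ref{lem:intersect}. By Lemma~\ref{lem:degree}, the substitution degree is at most $q$.

To prove superadditivity, let $S$ and $T$ be disjoint and put $U=S\cup T$. By monotonicity, we may assume that $v(S)>0$ and $v(T)>0$. Since $g_2\le g_1$, both $g_1(S)$ and $g_1(T)$ exceed $\eta$. Lemma~\ref{lem:intersect} then shows that $g_2(S)\le\eta$ and $g_2(T)\le\eta$.

If one of $Z(S,\omega)$ and $Z(T,\omega)$ is positive, then $Z(U,\omega)\ge1$. Suppose that both are positive. Then $S$ and $T$ both meet every block, so neither contains a whole block. Hence each of them has a member of positive weight in every block, and $Z(U,\omega)=2$. Taking expectations gives $g_1(S)+g_1(T)\le g_1(U)+g_2(U)$. Therefore
\[
v(S)+v(T)=g_1(S)+g_1(T)-2\eta\le g_1(U)+g_2(U)-2\eta\le v(U).
\]

It remains to show that the game is hard to stabilize. For each point $a$, consider the coalition
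\[
S^a=\{(b,t)\in N: b(a)\in\{t,*\}\}.
\]
In every block, $S^a$ contains either the whole block or a player of weight at least $\omega_a$. Thus $Z(S^a,\omega)\ge\omega_a$, and
\[
v(S^a)\ge g_1(S^a)+g_2(S^a)-2\eta=\E[Z(S^a,\omega)]-2\eta\ge\frac{k+1}{k}-2\eta.
\]
By~\eqref{eq:labeling}, each player belongs to $S^a$ for at most $(1/k+\eta)M$ points $a$. If $x$ is in the $\alpha$-core, then
\[
M\Bigl(\frac{k+1}{k}-2\eta\Bigr)\le\alpha\sum_{a\in[M]}x(S^a)\le2\alpha\Bigl(\frac1k+\eta\Bigr)M,
\]
that is, $\alpha\ge(k+1-2k\eta)/(2+2k\eta)$. This bound tends to $(k+1)/2=1+q/2$ as $\eta\to0$. So the $\alpha$-core is empty when $\eta$ is small enough.
\end{proof}

\section{Stability of the Shapley Value}

So far we have designed payoff vectors with stability in mind. We now show that the Shapley value is approximately stable as it stands.

By Lemma~\ref{lem:basic}, the loss that an outsider $j$ causes to $S$ is at most $v(T_j|R)$, the amount that her substitutes in $S$ could collect by arriving immediately. We will charge this amount to the payments that these players actually receive. The difficulty is that a single payment can be charged from many earlier moments of the ordering. We control this with a potential function. For any function $g:2^N\to\mathbb R$ and any $R\subsetneq N$, let
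\[
\Delta g(R)=\sum_{u\notin R}\bigl(g(R+u)-g(R)\bigr).
\]
Telescoping $g$ along a uniformly random ordering gives
\begin{equation}\label{eq:telescope}
\sum_{R\subsetneq N}\rho(R)\,\Delta g(R)=g(N)-g(\emptyset).
\end{equation}

For coalitions $T,R$ and a player $i\in T\setminus R$, let $\psi^T_i(R)=\E[v(i|R\cup Q)]$, where $Q$ is the set of predecessors of $i$ in a uniformly random ordering of $T\setminus R$. This is the expected payment to $i$ if the remaining members of $T$ arrive next. Telescoping again gives
\begin{equation}\label{eq:split}
v(T|R)=\sum_{i\in T\setminus R}\psi^T_i(R).
\end{equation}

\begin{lemma}\label{lem:potential}
Consider a monotone game of substitution degree at most $q$, where $q\ge1$, and put $C=\binom{2q}{q}$. Let $T$ be a coalition with $|T|\le q$, let $i\in T$, and let $j\in D^-(i)\setminus T$. Then
\[
\sum_{R\subseteq N\setminus\{i,j\}}\rho(R)\,\psi^T_i(R)\le\frac{C-1}{q}\,\phi_i.
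\]
\end{lemma}

\begin{proof}
Write $\psi=\psi^T_i$. For $0\le r\le q$, define
\[
\gamma_r=C\Big/\binom{q+r}{r}-1.
\]
Then $0\le\gamma_r\le C-1$. For $r\in[q]$ we have $r(\gamma_{r-1}+1)=(q+r)(\gamma_r+1)$, that is,
\begin{equation}\label{eq:gamma}
r\gamma_{r-1}-(q+r)\gamma_r=q.
\end{equation}
Define the potential
\[
g(R)=\begin{cases}\gamma_{|T\setminus R|}\,\psi(R)&\text{if } i,j\notin R,\\ 0&\text{otherwise.}\end{cases}
\]
It is non-negative, and $g(N)=0$. If $R$ contains $i$ or $j$, then $\Delta g(R)=0$.

Now let $i,j\notin R$ and put $r=|T\setminus R|\in[q]$. We divide the players $u\notin R$ into three groups and bound their contributions to $\Delta g(R)$.

{\em Members of $T$.} Conditioning on the first player in the random ordering of $T\setminus R$ gives
\[
r\,\psi(R)=v(i|R)+\sum_{u\in T\setminus(R+i)}\psi(R+u).
\]
Since $g(R+i)=0$, these $r$ players together contribute exactly
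\[
\gamma_{r-1}\bigl(r\,\psi(R)-v(i|R)\bigr)-r\gamma_r\,\psi(R).
\]

{\em Substitutes of $i$ outside $T$.} There are at most $q$ such players, and $j$ is one of them. Each contributes at least $-g(R)=-\gamma_r\,\psi(R)$.

{\em All other players.} For such a player $u$, we have $i,j\notin R+u$ and $T\setminus(R+u)=T\setminus R$. By~\eqref{eq:increase}, $\psi(R+u)\ge\psi(R)$. So her contribution is non-negative.

Adding these bounds and using~\eqref{eq:gamma}, we obtain
\[
\Delta g(R)\ge q\,\psi(R)-\gamma_{r-1}\,v(i|R)\ge q\,\psi(R)-(C-1)\,v(i|R).
\]
Substituting this into~\eqref{eq:telescope} and using $v(i|R)\ge0$ for all $R$ gives
\[
0\ge g(N)-g(\emptyset)\ge q\sum_{R\subseteq N\setminus\{i,j\}}\rho(R)\,\psi(R)-(C-1)\,\phi_i. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:shapley}
The Shapley value of a monotone game of substitution degree at most $q$ lies in the $\binom{2q}{q}$-core. For every $q$, this constant is best possible.
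\end{theorem}

\begin{proof}
Fix a coalition $S$ and put $C=\binom{2q}{q}$. Averaging~\eqref{eq:identity} over all orderings, and applying~\eqref{eq:loss} and~\eqref{eq:split}, we get
\begin{align*}
v(S)&\le\phi(S)+\sum_{j\notin S}\ \sum_{R\subseteq N\setminus\{j\}}\rho(R)\,v(T_j|R)\\
&=\phi(S)+\sum_{j\notin S}\ \sum_{i\in T_j}\ \sum_{R\subseteq N\setminus\{i,j\}}\rho(R)\,\psi^{T_j}_i(R).
\end{align*}
If $q=0$, then every $T_j$ is empty and we are done. Otherwise, Lemma~\ref{lem:potential} bounds the innermost sum by $(C-1)\phi_i/q$. Each $i\in S$ belongs to at most $q$ of the sets $T_j$. Hence $v(S)\le\phi(S)+(C-1)\phi(S)=C\phi(S)$.

For tightness, let $q\ge1$ and let $N$ be the disjoint union of sets $S$ and $W$, each of size $q$. Define
\[
v(X)=\begin{cases}\max\{1,|X\cap W|\}&\text{if } S\subseteq X,\\ |X\cap W|&\text{otherwise.}\end{cases}
\]
This game is monotone. For fixed $X\cap S$, the value is a convex function of $|X\cap W|$, so no two members of $W$ are substitutes. For fixed $X\cap W$, the value is either constant or the indicator of $S\subseteq X$, so no two members of $S$ are substitutes. Thus the substitution degree is at most $q$. A marginal vector pays $S$ a total of $1$ if all of $S$ precedes all of $W$, and $0$ otherwise. So $\phi(S)=1/C$, while $v(S)=1$.
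\end{proof}

The extremal game above is not superadditive. However, an exponential dependence on $q$ is necessary for superadditive games as well.

\begin{example}
Let $N$ be the disjoint union of $S$ and $W$, where $|S|=s$ and $|W|=2s-1$. A coalition has value $1$ if it contains $S$, or if it contains a member of $S$ and at least $s$ members of $W$; otherwise it has value $0$. Any two coalitions of value $1$ intersect, so the game is superadditive. Its substitution degree is less than $3s$. A marginal vector pays $S$ only if all members of $S$ come before the $s$-th member of $W$, or all come after her. Thus
\[
\phi(S)=2\binom{2s-1}{s}\Big/\binom{3s-1}{s}\le2\,(2/3)^s,\qquad\text{while } v(S)=1.
\]
\end{example}

Theorem~\ref{thm:shapley} has no analogue for the least core. Recall that the least core consists of the individually rational payoff vectors $x$ that minimize the largest excess $v(X)-x(X)$ over $X\ne\emptyset,N$, and that it contains the nucleolus.

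\begin{example}
Let $N$ be the disjoint union of $S$ and $W$, where $|S|=2$ and $|W|=3$. A coalition has value $1$ if it contains a member of $S$ and at least two members of $W$. Any other coalition has value $1/3$ if it contains $S$, and $0$ if it does not. Coalitions of positive value intersect, so the game is superadditive. Under a payoff vector $x$, the six minimal coalitions of value $1$ receive $\frac23x(W)+\frac12x(S)$ on average. So the largest excess is at least $\frac13+\frac16x(S)$. Paying $1/3$ to each member of $W$ gives largest excess $1/3$. Hence every point of the least core has $x(S)=0$, although $v(S)=1/3$.
\end{example}

\section{Cost Games with Bounded Supermodular Degree}

In a {\em cost game} $(N,c)$, the number $c(S)$ is the cost of serving coalition $S$. We assume that $c$ is monotone with $c(\emptyset)=0$, and {\em subadditive}: $c(S\cup T)\le c(S)+c(T)$ for all $S,T$. The {\em $\alpha$-core} of a cost game consists of the vectors $x\ge0$ with $x(N)=c(N)$ and $x(S)\le\alpha\,c(S)$ for all $S$. Here the counterpart of convexity is submodularity, and the supermodular degree counts its violations.

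A {\em fractional cover} assigns weights $\mu_S\ge0$ to coalitions so that $\sum_{S\ni i}\mu_S\ge1$ for each player $i$. Let $L$ be the minimum of $\sum_S\mu_S\,c(S)$ over all fractional covers. By linear programming duality, $L$ is the maximum of $z(N)$ over all $z\ge0$ with $z(S)\le c(S)$ for all $S$. So the $\alpha$-core is non-empty if and only if $c(N)\le\alpha L$.

\begin{theorem}\label{thm:cost}
Let $(N,c)$ be a monotone subadditive cost game of supermodular degree at most $p$. For every $s>0$, its $\alpha$-core is non-empty for
\[
\alpha=\frac{\ln(p+1)+s}{1-e^{-s}}.
\]
As $p\to\infty$, the least factor that works for all such games is $(1+o(1))\ln p$.
\end{theorem}

\begin{proof}
Consider the dual game $v(S)=c(N)-c(N\setminus S)$. For $i\notin R$ we have $v(i|R)=c(i|N\setminus(R+i))$. Hence $v$ is monotone and $G^-_v=G^+_c$. By Theorem~\ref{thm:degeneracy}, $v$ is covered by a vector $z$ with $z(N)\le(p+1)\,c(N)$.

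Let $\mu$ be an optimal fractional cover, and put $t=\ln(p+1)+s$. Select each coalition $S$ independently with probability $1-e^{-t\mu_S}\le t\mu_S$. Let $U$ be the set of players who belong to no selected coalition. By subadditivity, $\E[c(N\setminus U)]\le tL$. Each player lies in $U$ with probability at most $e^{-t}$, so
\[
\E[v(U)]\le\E[z(U)]\le e^{-t}(p+1)\,c(N)=e^{-s}c(N).
\]
Since $c(N)=c(N\setminus U)+v(U)$, we get $(1-e^{-s})\,c(N)\le tL$. This proves the first claim. Taking $s=\ln\ln p$ gives $\alpha=(1+o(1))\ln p$.

The lower bound is the usual integrality gap of set cover. Let $n=p+1$, so that the supermodular degree is at most $p$. Fix $\varepsilon\in(0,1)$ and choose $K=\lceil\ln^2n\rceil$ random sets, putting each player in each set independently with probability $\varepsilon$. By the Chernoff bound, with probability $1-o(1)$ every player lies in at least $(1-\varepsilon)\varepsilon K$ of the sets. Put
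\[
r=\frac{(1-\varepsilon)\ln n}{-\ln(1-\varepsilon)}.
\]
A fixed family of at most $r$ of the sets covers $N$ with probability at most $(1-n^{\varepsilon-1})^n\le e^{-n^\varepsilon}$. There are at most $2^K$ such families, so with probability $1-o(1)$ none of them covers $N$.

Fix sets with both properties, and let $c(S)$ be the least number of them needed to cover $S$. This function is monotone and subadditive, with $c(N)>r$ and $L\le1/(\varepsilon(1-\varepsilon))$. Hence
\[
\frac{c(N)}{L}\ge\frac{\varepsilon(1-\varepsilon)^2}{-\ln(1-\varepsilon)}\,\ln n,
\]
and the coefficient of $\ln n$ tends to $1$ as $\varepsilon\to0$.
\end{proof}

Since the proof uses $p$ only through Theorem~\ref{thm:degeneracy}, the upper bound also holds with $p$ replaced by the degeneracy of $G^+_c$.

\section{Conclusions}

For monotone games, both parts of Shapley's theorem survive sparse violations of convexity, at a price that does not depend on the number of players or on the size of the violations. This price is exactly $q+1$ for the core, $1+q/2$ for the core of a superadditive game, and $\binom{2q}{q}$ for the Shapley value. The first of these factors can be approached in polynomial time with no knowledge of the dependencies.

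Several questions remain. We do not know whether the factor $1+q/2$, or the bound in terms of degeneracy, can be achieved efficiently without the substitution graph. Our proof of Theorem~\ref{thm:cost} does not give an efficient algorithm. Finally, the games in Theorem~\ref{thm:superlower} are very large and rely on complementarities across all blocks. It would be interesting to know whether superadditive games admit a factor $o(q)$ when the number of players is polynomial in $q$, or when the dependency degree is at most $q$.

\end{document}
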